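# CONVERGENCE OF THE VORTEX FILTER TO A NAVIER-STOKES FILTER FOR A POINT VELOCITY SENSOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ stochastic vortices of intensities $\pm N^{-1/2}$ on the two-dimensional torus, started from independent uniform positions. A sensor records the velocity at one point in additive white noise. As $N\to\infty$ its output acquires infinite energy, and the limiting model has no Kallianpur-Striebel weight. We prove that, for every positive viscosity and noise level, the vortex filter nevertheless converges to the optimal filter for the stationary Navier-Stokes equation driven by space-time white noise. The radii regularizing the interaction and the sensor may tend to zero at any speed, or be zero. For a sensor of gain $\beta$ and radius $r\to0$, with $r\ge N^{-1/2}$, we also show that the branching particle approximation of the unnormalized filter, with branching step $\delta$, has critical sample size $r^{-\beta^2\delta/(4\pi)}$.

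*Mathematics Subject Classification.* Primary 60G35; Secondary 60H15, 65C35.

*Key words and phrases.* Nonlinear filtering, stochastic vortex model, Navier-Stokes equation, Hardy inequality, particle filter.

## 1. Introduction

Fluid flows often have to be estimated from a few local sensors, and vortex models are one way of making this task computable (see for example [11]). Filtering equations for the stochastic Navier-Stokes equation were derived by S.S. Sritharan [17]. As a step towards solving them, S.S. Sritharan and M. Xu [18] replaced the fluid by $N$ regularized stochastic vortices and studied a branching particle filter for that signal. In their convergence theorem the number $n$ of particles tends to infinity, while $N$ and the regularization stay fixed.

We ask about the other limit. Does the filter for the vortices approach the filter for a Navier-Stokes flow as $N\to\infty$, and how fast must $n$ grow for the particle method to follow it? We take a sensor that measures the velocity at one point.

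For the signal alone a suitable scaling is known. F. Flandoli [8] showed that vortices with intensities of order $N^{-1/2}$ approximate flows whose vorticity is a spatial white noise. By adding a transport noise, F. Flandoli and D. Luo [9] obtained the Navier-Stokes equation forced by space-time white noise, which was solved in [7] and [1].

Convergence of signals passes to filters by the robustness theorem of A.G. Bhatt, G. Kallianpur and R.L. Karandikar [4], provided the sensor outputs converge in $L^2(0,T)$. This covers a sensor that averages over a fixed disc, but not a point sensor. The variance of the velocity at a point diverges logarithmically [19], and we will see that the limiting output is almost surely not in $L^2(0,T)$. Given the flow, the law of the observation is then singular with respect to Wiener measure. Gaussian signals of this kind can be treated by the criterion of L.A. Shepp [16], which does not apply to vortices or to the nonlinear equation.

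Our main result, Theorem 3.4, is that the filters converge all the same. The setting is the stationary vortex model on the torus, with independent Brownian noises. No smallness is assumed of the gain, the coupling or the time horizon, and unregularized point vortices are allowed. To our knowledge, even the absolute continuity of the law of the limiting observation is new for the nonlinear equation. The main tool is an inequality of Hardy type for two independent copies of the vortex system, with constants independent of $N$.

Theorem 5.3 then gives the critical number of particles for the unnormalized filter when the sensor radius is at least $N^{-1/2}$. It also shows that, with an exact point sensor in the weights, no subexponential number of particles approximates the unnormalized filter.

We first recall the filtering formulas that will be used. Fix $T,\beta>0$. Let $X$ be a signal and $h$ an $\mathbb R^2$-valued function with $\int_0^T|h(X_t)|^2dt<\infty$ a.s. Under $P$ the observation is

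$$dY_t=\beta h(X_t)\,dt+dB_t,\qquad Y_0=0, \tag{1.1}$$

where $B$ is a planar Brownian motion independent of $X$. Under the reference measure $\tilde P$, the signal has the same law and $Y$ is a Brownian motion independent of it. The Cameron-Martin theorem, applied conditionally on $X$, gives $dP/d\tilde P=Z_T$, where

$$Z_t=\exp\Big(\beta\int_0^th(X_s)\cdot dY_s-\frac{\beta^2}2\int_0^t|h(X_s)|^2ds\Big).$$

For a bounded functional $F$ of the signal on $[0,T]$, the Kallianpur-Striebel formula reads

$$\pi(F):=E[F\mid Y]=\frac{\rho(F)}{\rho(1)},\qquad \rho(F)=\tilde E[FZ_T\mid Y]. \tag{1.2}$$

We regard $\rho(F)$ as a function on Wiener space, so that filters of different models can be compared on the same data. Write $\|\cdot\|_1=\tilde E|\cdot|$. If $\rho'$ is another unnormalized filter and the data have density $\rho(1)$, then

$$E|\pi'(F)-\pi(F)|\le\|\rho'(F)-\rho(F)\|_1+\|F\|_\infty\|\rho'(1)-\rho(1)\|_1. \tag{1.3}$$

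Finally, for deterministic $g\in L^2(0,T;\mathbb R^2)$ put $\mathcal E(g)=\exp(\int g\cdot dY-\frac12\int|g|^2dt)$. A Gaussian computation and Pinsker's inequality give

$$\tilde E[\mathcal E(g)\mathcal E(g')]=\exp\int_0^Tg\cdot g'\,dt,\qquad \|\mathcal E(g)-\mathcal E(g')\|_1\le\|g-g'\|_{L^2}. \tag{1.4}$$

Section 2 introduces the vortex model and identifies the limits of the signal and of the sensor output. Section 3 proves the convergence of the filters. Section 4 describes the particle filter, and Section 5 determines how many particles it needs.

## 2. Stochastic Vortex Model and Its Navier-Stokes Limit

Let $\mathbb T^2=\mathbb R^2/\mathbb Z^2$, and let $|x|$ be the distance to the origin. Let $G$ solve $-\Delta G=\delta_0-1$. The Biot-Savart kernel is $K=(\partial_2G,-\partial_1G)$. It is harmonic away from $0$. On $\{|x|<1/2\}$ it is the sum of $x^\perp/(2\pi|x|^2)$ and an odd harmonic field, where $x^\perp=(-x_2,x_1)$.

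Fix a smooth radial probability density $\zeta$ supported in the unit disc. For $0<r\le1/8$ put $\zeta_r=r^{-2}\zeta(\cdot/r)$ and $K_r=K*\zeta_r$, and put $K_0=K$. The mean value property gives

$$K_r(x)=K(x)-\big(1-\chi(|x|/r)\big)\frac{x^\perp}{2\pi|x|^2},\qquad \chi(s)=\int_{|y|\le s}\zeta(y)\,dy. \tag{2.1}$$

In particular $K_r=K$ on $\{|x|\ge r\}$. Each $K_r$ is odd and divergence free, and

$$|K_r(x)|\le\frac C{|x|+r},\qquad \|K_r\|_{L^2}^2=\frac1{2\pi}\log\frac1r+O(1), \tag{2.2}$$

$$|\hat K_r(k)|\le\frac C{|k|},\qquad|\hat K_r(k)-\hat K(k)|\le\frac{C\min(1,r|k|)}{|k|},\qquad k\ne0. \tag{2.3}$$

Take arbitrary signs $\alpha_j\in\{-1,1\}$, a viscosity $\nu>0$, a coupling constant $\lambda_N$ and a core radius $\varepsilon\in[0,1/8]$. The signal $X=(X_1,\dots,X_N)$ solves

$$dX_i=\frac{\lambda_N}{\sqrt N}\sum_{j\ne i}\alpha_jK_\varepsilon(X_i-X_j)\,dt+\sqrt{2\nu}\,dW_i. \tag{2.4}$$

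The $W_i$ are independent planar Brownian motions, and the initial law is Lebesgue measure $\mu$ on $(\mathbb T^2)^N$. The vorticity, and the velocity seen by a sensor of radius $r\in[0,1/8]$ at the origin, are

$$\omega^N_t=\frac1{\sqrt N}\sum_j\alpha_j(\delta_{X_j(t)}-1),\qquad h_r(x)=\frac1{\sqrt N}\sum_j\alpha_jK_r(-x_j). \tag{2.5}$$

Whenever $N\to\infty$ we assume

$$\lambda_N\to\lambda\in\mathbb R,\qquad\varepsilon=\varepsilon_N\to0, \tag{2.6}$$

where $\varepsilon_N=0$ is allowed. Constants $C,c>0$ depend only on $\beta,\nu,T,\zeta$ and $\sup_N|\lambda_N|$.

The first lemma uses the classical argument of [13, Section 4.2]. For the plane, see H. Osada [14].

**Lemma 2.1.** *Equation (2.4) has a unique solution. It is stationary, and almost surely no vortex visits the origin. The solution for $\varepsilon=0$ agrees on $[0,T]$ with the solution for $\varepsilon=\eta$ with probability tending to one as $\eta\to0$.*

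*Proof.* For $\varepsilon>0$ the drift is smooth and divergence free, so $\mu$ is invariant. The origin is avoided by Girsanov's theorem.

Now take $\varepsilon=\eta>0$, let $\mathcal L$ be the generator, and put

$$\Phi(x)=\sum_{i\ne j}G_\eta(x_i-x_j)+\sum_iG_\eta(x_i),\qquad G_\eta=G*\zeta_\eta .$$

We have $\|\Delta G_\eta\|_{L^1}\le2$ and $\nabla G_\eta\cdot K_\eta=0$. Every other term of $\mathcal L\Phi$ is a product of two factors that are independent under $\mu$ and bounded in $L^1$. Hence $\|\mathcal L\Phi\|_{L^1(\mu)}\le C_N$, uniformly in $\eta$.

Let $\tau$ be the first time a vortex is within $\eta$ of the origin or of another vortex. Dynkin's formula and stationarity give $E\Phi(X_{\tau\wedge T})\le C_N$. Also $\Phi\ge-C_N$, and $\Phi(X_\tau)\ge c\log(1/\eta)-C_N$. Thus $P(\tau\le T)\to0$ as $\eta\to0$. Up to $\tau$ the process solves (2.4) with $\varepsilon=0$, whose coefficients are smooth away from collisions. All claims follow. □

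For a bounded function $V$ on a torus of any dimension, put

$$\Lambda(V)=\sup\Big\{\int Vf^2-\nu\int|\nabla f|^2:\ f\text{ smooth and real},\ \int f^2=1\Big\}.$$

If $\int V=0$, put $\|V\|_{-1}=\|\nabla\Delta^{-1}V\|_{L^2}$. The next two bounds are standard tools in hydrodynamic limits (see [10, Appendix 1]). Neither depends on the drift.

**Lemma 2.2.** *Let $\Xi$ be $X$, or a pair $(X,X')$ of independent copies of $X$. For bounded measurable $V$,*

$$E\exp\int_0^TV(t,\Xi_t)\,dt\le\exp\int_0^T\Lambda(V(t,\cdot))\,dt. \tag{2.7}$$

*For smooth, time independent $V$ of mean zero,*

$$E\Big|\int_0^tV(\Xi_s)\,ds\Big|^2\le\frac{2t}\nu\|V\|_{-1}^2. \tag{2.8}$$

*Proof.* By Lemma 2.1 we may assume $\varepsilon>0$. The generator is then $\nu\Delta+b\cdot\nabla$, with $b$ smooth and $\operatorname{div}b=0$.

The function $f_t(x)=E[\exp\int_t^TV\,ds\mid\Xi_t=x]$ solves the backward equation, and $\int f_t\,b\cdot\nabla f_t=0$. So $-\frac d{dt}\|f_t\|_{L^2}^2\le2\Lambda(V(t,\cdot))\|f_t\|_{L^2}^2$, which gives (2.7).

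For (2.8), solve $\nu\Delta\Psi=V$. The reversed process has generator $\nu\Delta-b\cdot\nabla$. Adding Itô's formulas for $\Psi$ in the two time directions expresses $-2\int_0^tV\,ds$ as the sum of two martingale increments, each with second moment $2\nu t\|\nabla\Psi\|_{L^2}^2$. □

For smooth $\varphi$ on $\mathbb T^2$ define

$$H^\varepsilon_\varphi(x,y)=\tfrac12K_\varepsilon(x-y)\cdot\big(\nabla\varphi(x)-\nabla\varphi(y)\big),\qquad U_N(H)=\frac1N\sum_{i\ne j}\alpha_i\alpha_jH(x_i,x_j).$$

Itô's formula gives

$$\omega^N_t(\varphi)=\omega^N_0(\varphi)+\nu\int_0^t\omega_s^N(\Delta\varphi)\,ds+\lambda_N\int_0^tU_N(H^\varepsilon_\varphi)(X_s)\,ds+M^N_t(\varphi), \tag{2.9}$$

where the martingale $M^N(\varphi)$ has bracket $2\nu\int_0^tN^{-1}\sum_j|\nabla\varphi(X_j)|^2ds$. The kernel $H_\varphi^\varepsilon$ is symmetric and has mean zero in each variable. For any such kernel $H$, orthogonality gives the first of the bounds

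$$\|U_N(H)\|_{L^2(\mu)}\le\sqrt2\,\|H\|_{L^2},\qquad\|H^\varepsilon_\varphi\|_{L^2}\le C\|\varphi\|_{H^{3/2}}. \tag{2.10}$$

The second follows from (2.2) and the double integral form of the $H^{1/2}$ norm of $\nabla\varphi$.

Let $\Pi_M$ be the projection on the Fourier modes $|k|\le M$, and let $H_{\varphi,M}=(\Pi_M\otimes\Pi_M)H^0_\varphi$. The Fourier coefficients of $H_\varphi^0$ at $(k,-k)$ vanish, so $\int H_{\varphi,M}(x,x)\,dx=0$.

By *white noise* we mean spatial white noise with its constant mode removed. For such an $\omega$,

$$\langle\omega\otimes\omega,H_{\varphi,M}\rangle=\int\Pi_M\omega\ (K*\Pi_M\omega)\cdot\nabla\varphi\,dx$$

is therefore a double Wiener integral. It converges in $L^2$ as $M\to\infty$, and we call the limit $\mathcal B(\omega,\varphi)$.

**Definition 2.3.** A *stationary solution* of the stochastic Navier-Stokes equation

$$d\omega+\lambda\,u\cdot\nabla\omega\,dt=\nu\Delta\omega\,dt+\sqrt{2\nu}\,\operatorname{div}d\mathcal W,\qquad u=K*\omega, \tag{2.11}$$

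with $\mathcal W$ a cylindrical Wiener process, is a process in $C([0,T];H^{-4})$ with the following two properties. Each $\omega_t$ is a white noise. For every smooth $\varphi$,

$$M_t(\varphi)=\omega_t(\varphi)-\omega_0(\varphi)-\int_0^t\big(\nu\,\omega_s(\Delta\varphi)+\lambda\mathcal B(\omega_s,\varphi)\big)ds$$

is a martingale in the filtration of $\omega$, with bracket $2\nu t\|\nabla\varphi\|_{L^2}^2$.

By Lévy's theorem $M$ is a Wiener process independent of $\omega_0$. With $S_t=e^{\nu t\Delta}$, the process $z_t=S_t\omega_0+\int_0^tS_{t-s}\,dM_s$ is thus a stationary Ornstein-Uhlenbeck process.

The next proposition adapts [8] and [9] to independent noises. Its decomposition and uniqueness statements come from [7] and [1].

**Proposition 2.4.** *Equation (2.11) has a stationary solution $\omega$, unique in law, and $\omega^N\Rightarrow\omega$ in $C([0,T];H^{-4})$. The field $v=K*(\omega-z)$ is almost surely continuous on $[0,T]\times\mathbb T^2$.*

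*Proof.* By (2.9), (2.10) and stationarity, each Fourier coefficient of $\omega^N$ is tight in $C[0,T]$, and $E\sup_t|\hat\omega^N_t(k)|^2\le C|k|^4$. Hence $(\omega^N)$ is tight in $C([0,T];H^{-4})$. By the central limit theorem, any limit point $\omega$ has white noise marginals.

In (2.9), replace $H^\varepsilon_\varphi$ by $H_{\varphi,M}$. By (2.10) the $L^2$ error vanishes when $N\to\infty$ and then $M\to\infty$. Moreover

$$U_N(H_{\varphi,M})=\langle\omega^N\otimes\omega^N,H_{\varphi,M}\rangle-\frac1N\sum_jH_{\varphi,M}(X_j,X_j).$$

The first term is a continuous function of $\omega^N$, and the second tends to zero in $L^2$. So $(\omega^N,M^N(\varphi))\Rightarrow(\omega,M(\varphi))$ along the subsequence. The brackets of $M^N(\varphi)$ are bounded and converge to $2\nu t\|\nabla\varphi\|^2_{L^2}$. Therefore $\omega$ is a stationary solution.

For the remaining claims we use the spaces $\mathcal C^s=B^s_{\infty,\infty}$. If $\omega$ is a white noise and $u_M=K*\Pi_M\omega$, then $u_M$ and $u_M\otimes u_M-E[u_M\otimes u_M]$ converge in $L^p(\Omega;\mathcal C^{-1/8})$ for every $p<\infty$ [7]. Call the limits $u$ and $Q(\omega)$. With $\mathsf P$ the Leray projection, we have the standard estimates [2]

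$$\|fg\|_{\mathcal C^{-1/8}}\le C\|f\|_{\mathcal C^{-1/8}}\|g\|_{\mathcal C^{1/2}},\qquad\|S_t\mathsf P\operatorname{div}f\|_{\mathcal C^{1/2}}\le Ct^{-13/16}\|f\|_{\mathcal C^{-1/8}}.$$

For any stationary solution, Duhamel's formula reads $v_t=-\lambda\int_0^tS_{t-s}\mathsf P\operatorname{div}Q(\omega_s)\,ds$. Almost surely $u$ and $Q(\omega)$ lie in $L^8(0,T;\mathcal C^{-1/8})$. Hence $v$ is bounded in $\mathcal C^{1/2}$ and jointly continuous.

Given two stationary solutions, couple them so that they share $(\omega_0,M)$. Then $w=u-\tilde u=v-\tilde v$ is bounded in $\mathcal C^{1/2}$. Passing to the limit in the truncations gives $Q(\omega)-Q(\tilde\omega)=u\otimes w+w\otimes\tilde u$. By Hölder's inequality,

$$\|w_t\|^8_{\mathcal C^{1/2}}\le C\int_0^t\big(\|u_s\|_{\mathcal C^{-1/8}}+\|\tilde u_s\|_{\mathcal C^{-1/8}}\big)^8\|w_s\|^8_{\mathcal C^{1/2}}\,ds.$$

Gronwall's lemma yields $w=0$. □

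The limiting velocity is only a distribution in space, but its time integral at a point can be defined.

**Proposition 2.5.** *As $r\to0$, the processes $J^r_t=\int_0^t(K_r*\omega_s)(0)\,ds$ converge in probability, uniformly on $[0,T]$, to a process $J$. The distribution $dJ/dt$ is the sum of a continuous function and a stationary Gaussian distribution with covariance*

$$\sum_{k\ne0}\frac{e^{-4\pi^2\nu|k|^2|t-s|}}{8\pi^2|k|^2}\,I=\Big(\frac1{8\pi}\log\frac1{|t-s|}+O(1)\Big)I. \tag{2.12}$$

*Almost surely $dJ/dt\notin L^2(0,T)$.*

*Proof.* Write $(K_r*\omega_s)(0)=(K_r*z_s)(0)+(\zeta_r*v_s)(0)$. The second term converges uniformly to $v_s(0)$.

The modes $\hat z(k)$ are independent up to conjugation, with covariance $e^{-4\pi^2\nu|k|^2|t-s|}$. So the Gaussian variable $\int_s^t((K_r-K_{r'})*z)(0)$ has variance at most

$$C|t-s|\sum_{k\neq0}|k|^{-4}|\hat\zeta(rk)-\hat\zeta(r'k)|^2=o(1)\,|t-s|\qquad(r,r'\to0).$$

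Kolmogorov's criterion gives uniform convergence, and summing over the modes gives (2.12).

In a smooth orthonormal basis of $L^2(0,T)$, the coefficients of the Gaussian part have total variance $T\sum_k|\hat K(k)|^2=\infty$. A sum of squares of jointly Gaussian variables with infinite mean diverges almost surely. This proves the last claim. □

## 3. Nonlinear Filtering Problem for Many Vortices

Let $Z^r$, $\rho^{N,r}$ and $\pi^{N,r}$ be the objects of (1.2) for the signal (2.4) and the sensor $h_r$. We will show that for large $N$ they hardly depend on $r$, once $r$ is small. The reason is that the energy of one copy of the signal diverges as $r\to0$, while the overlap of two independent copies does not.

Put

$$p=6\beta^2,\qquad\theta=\frac\nu{128\,p}.$$

Fix $r_0\in(0,1/8]$ so small that some smooth $f_0$ satisfies $1_{\{|x|<r_0\}}\le f_0\le1$ and $\int f_0\le\theta/2$. Let $\mathcal N(x)$ be the number of $j$ with $|x_j|<r_0$. For $0<a\le r_0$ let $g_a=h_a-h_{r_0}$, the part of the output that comes from nearby vortices.

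**Lemma 3.1.** *Let $0<a,b\le r_0$.*

*(a) For $q\in\mathbb R^2$ we have $\Lambda(q\cdot g_a)\le|q|^2/\nu$.*

*(b) On $(\mathbb T^2)^N\times(\mathbb T^2)^N$ put*

$$V(x,x')=g_a(x)\cdot g_b(x')\,1\{\mathcal N(x)\le\theta N,\ \mathcal N(x')\le\theta N\}.$$

*There are $C$ and $N_0$, depending only on $\beta$ and $\nu$, such that $\Lambda(pV)\le C$ for all $N\ge N_0$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Consider the $N$ points of $x$ in case (a), and the $2N$ points of $(x,x')$ in case (b). Freeze the points outside the disc of radius $r_0$. Write those inside as $\varrho_je^{\mathrm i\vartheta_j}$, $1\le j\le M$, and freeze their radii as well. Outside a null set we can order them so that $\varrho_1>\dots>\varrho_M$.

Let $\langle\cdot\rangle$ denote the average over the angles. For a smooth real $f$ put

$$D_j=\varrho_j^{-2}\langle|\partial_{\vartheta_j}f|^2\rangle,\qquad D=\sum_jD_j\le\langle|\nabla f|^2\rangle.$$

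By (2.1),

$$g_a(x)=N^{-1/2}\sum_j\xi_j,\qquad\xi_j=c_j\,\varrho_j^{-1}e^{\mathrm i\vartheta_j},\qquad|c_j|\le1.$$

Here $c_j$ does not depend on the angles, and $c_j=0$ if the $j$-th point belongs to $x'$. If $\Psi$ does not depend on $\vartheta_j$, integration by parts in $\vartheta_j$ gives

$$|\langle\xi_j\bar\Psi f^2\rangle|\le2D_j^{1/2}\langle|\Psi|^2f^2\rangle^{1/2}. \tag{3.1}$$

(a) Take $\Psi=q$ and sum over the at most $N$ indices. We get

$$\langle q\cdot g_a\,f^2\rangle\le2|q|\,(D\langle f^2\rangle)^{1/2}\le\nu D+\nu^{-1}|q|^2\langle f^2\rangle .$$

It remains to integrate over the frozen variables.

(b) The indicator in $V$ depends only on frozen variables. We may assume it equals one, so that $M\le2\theta N$. Write $g_b(x')=N^{-1/2}\sum_j\xi_j'$ in the same way, and put

$$\Sigma_i=\sum_{j<i}\xi_j,\qquad s_i^2=\langle|\Sigma_i|^2f^2\rangle,\qquad\sigma^2=\sum_{i\le M}s_i^2.$$

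Define $\Sigma'_i$ and $\sigma'$ from the $\xi'_j$ likewise.

We have $|\Sigma_i|^2=\sum_{j<i}(|\xi_j|^2+2\operatorname{Re}\xi_j\bar\Sigma_j)$, and $\Sigma_j$ does not depend on $\vartheta_j$. So (3.1) and the Cauchy-Schwarz inequality give

$$s_i^2\le\langle f^2\rangle\sum_{j<i}\varrho_j^{-2}+4D^{1/2}\sigma.$$

Summing over $i$ yields $\sigma^2\le w\langle f^2\rangle+4MD^{1/2}\sigma$, where

$$w=\sum_{j<i\le M}\max(\varrho_i,\varrho_j)^{-2}.$$

The ordering is what makes only the larger radius of each pair appear. Hence

$$\sigma\le(w\langle f^2\rangle)^{1/2}+4MD^{1/2}, \tag{3.2}$$

and the same bound holds for $\sigma'$.

Since $\xi_i\xi_i'=0$, we have $NV=\operatorname{Re}\sum_i(\xi_i\bar\Sigma'_i+\xi'_i\bar\Sigma_i)$. By (3.1), (3.2) and the choice of $\theta$,

$$p\langle Vf^2\rangle\le\frac{2p}ND^{1/2}(\sigma+\sigma')\le\frac{4p}N\big(Dw\langle f^2\rangle\big)^{1/2}+32p\theta D\le\frac\nu2D+\frac{16p^2}{\nu N^2}\,w\langle f^2\rangle. \tag{3.3}$$

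Hardy's inequality in dimension four gives an absolute constant $C_H$ such that

$$\int_{\mathbb T^2\times\mathbb T^2}\frac{\phi(y,y')^2}{\max(|y|,|y'|)^2}\le C_H\int_{\mathbb T^2\times\mathbb T^2}\big(|\nabla\phi|^2+\phi^2\big).$$

Applying it to each pair among the $2N$ points, we obtain

$$\int wf^2\le C_H\Big(2N\int|\nabla f|^2+2N^2\int f^2\Big).$$

Now integrate (3.3) over the frozen variables. For $N\ge64p^2C_H/\nu^2$ the result is $\Lambda(pV)\le32p^2C_H/\nu$. □

**Lemma 3.2.** *For $R>0$ let*

$$\Omega_R=\Big\{\sup_{t\le T}\mathcal N(X_t)\le\theta N,\quad\int_0^T|h_{r_0}(X_t)|^2dt\le R\Big\}.$$

*Then $P(\Omega_R^c)\le C(e^{-cR}+N^{-1/4})$.*

*Proof.* Under $\mu$, the variable $h_{r_0}$ is a normalized sum of bounded, centered, independent vectors. Hoeffding's inequality gives $\int\exp(c|h_{r_0}|^2)\,d\mu\le C$. By Jensen's inequality in time, the second condition fails with probability at most $Ce^{-cR}$.

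For the first condition we may assume $N\ge8$. It suffices to show

$$E\sup_{t\le T}\Big|\frac1N\sum_jf_0(X_j(t))-\int f_0\Big|\le CN^{-1/4}.$$

In Itô's formula, the initial, martingale and viscous terms contribute $O(N^{-1/2})$. The remaining drift is

$$\lambda_NN^{-3/2}\sum_{i\ne j}\alpha_jK_\varepsilon(x_i-x_j)\cdot\nabla f_0(x_i).$$

Put $s=\max(\varepsilon,1/N)$. By (2.1), $\|K_\varepsilon-K_s\|_{L^1}\le1/N$, so replacing $K_\varepsilon$ by $K_s$ costs $CN^{-1/2}$ in $L^1(\mu)$. After the replacement each summand has mean zero in each of its two variables. The $L^2(\mu)$ norm of the drift is then at most $CN^{-1/2}\|K_s\|_{L^2}\le C(N^{-1}\log N)^{1/2}$. Stationarity finishes the proof. □

**Theorem 3.3.** *There are $C,\gamma>0$ with the following property. For every $N$, every $\varepsilon\in[0,1/8]$, all $0\le a,b\le r\le1/8$ and every bounded measurable functional $F$ of the path $X$,*

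$$\|\rho^{N,a}(F)-\rho^{N,b}(F)\|_1\le C\|F\|_\infty\big(r^\gamma+N^{-1/4}\big). \tag{3.4}$$

*Proof.* Let $|F|\le1$. The left side is at most $2$, so we may assume $N\ge N_0$ and $0<r\le r_0$.

We may also assume $a,b>0$. Indeed $Z^a_T=Z^0_T$ unless a vortex enters the disc of radius $a$. So for fixed $N$, Lemma 2.1 gives $\|\rho^{N,a}(F)-\rho^{N,0}(F)\|_1\to0$ as $a\to0$.

Let $X'$ be an independent copy of $X$, with corresponding $F'$ and $\Omega_R'$. Define the overlap

$$\Gamma_{ab}=\beta^2\int_0^Th_a(X_t)\cdot h_b(X'_t)\,dt.$$

By (1.4),

$$\tilde E\big|\rho^{N,a}(F1_{\Omega_R})-\rho^{N,b}(F1_{\Omega_R})\big|^2=E\Big[FF'1_{\Omega_R\cap\Omega_R'}\big(e^{\Gamma_{aa}}-e^{\Gamma_{ab}}-e^{\Gamma_{ba}}+e^{\Gamma_{bb}}\big)\Big]. \tag{3.5}$$

We first show that each of the four overlaps satisfies

$$E\big[1_{\Omega_R\cap\Omega'_R}\,e^{2\Gamma}\big]\le Ce^{CR}. \tag{3.6}$$

Insert $h_a=h_{r_0}+g_a$ and $h_b=h_{r_0}+g_b$ into $\Gamma_{ab}$. On $\Omega_R\cap\Omega'_R$ the term with two factors $h_{r_0}$ is at most $\beta^2R$. Separate the other three terms by Hölder's inequality with exponents $3,3,3$. Conditionally on $X$, (2.7) and Lemma 3.1(a) give

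$$E\Big[1_{\Omega_R}\exp\Big(p\int_0^Th_{r_0}(X_t)\cdot g_b(X_t')\,dt\Big)\Big]\le e^{p^2R/\nu}.$$

The other mixed term is symmetric. On $\Omega_R\cap\Omega_R'$ we have $g_a(X_t)\cdot g_b(X'_t)=V(X_t,X'_t)$ for all $t$. So (2.7) and Lemma 3.1(b) bound the last expectation by $e^{CT}$. This proves (3.6).

Next we compare the overlaps. The difference of any two of them has the form

$$\beta^2\int_0^T\frac1N\sum_{i,j}\alpha_i\alpha_j\,\phi\big(X_i(t),X'_j(t)\big)\,dt,$$

where $\phi$ is smooth and has mean zero in each variable. By (2.3),

$$|\hat\phi(k,k')|^2\le\frac{Cr\,(|k|+|k'|)}{|k|^2|k'|^2}.$$

The $N^2$ summands have disjoint Fourier supports on $(\mathbb T^2)^{2N}$. By (2.8), the second moment of the difference is therefore at most

$$C\sum_{k,k'\neq0}\frac{|\hat\phi(k,k')|^2}{|k|^2+|k'|^2}\le Cr\sum_{k,k'\ne0}|k|^{-5/2}|k'|^{-5/2}\le Cr. \tag{3.7}$$

Since $|e^s-e^t|\le|s-t|(e^s+e^t)$, the bounds (3.6) and (3.7) show that (3.5) is at most $Ce^{CR}r^{1/2}$. Also $\|\rho^{N,a}(F1_{\Omega_R^c})\|_1\le P(\Omega_R^c)$, and likewise for $b$. Lemma 3.2 now gives

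$$\|\rho^{N,a}(F)-\rho^{N,b}(F)\|_1\le C\big(e^{CR}r^{1/4}+e^{-cR}+N^{-1/4}\big).$$

Take $R$ to be a small multiple of $\log(1/r)$. □

We can now state the main result. Let $\omega$ be the stationary solution of (2.11), and let $B$ be independent of $\omega$. The Navier-Stokes flow is observed through

$$Y^\infty_t=\beta J_t+B_t. \tag{3.8}$$

**Theorem 3.4.** *Let $\beta,\nu,T>0$ be arbitrary. Assume (2.6), and let $r_N\to0$, where $r_N=0$ is allowed. For every bounded continuous $F$ on $C([0,T];H^{-4})$ the limit*

$$\rho^\infty(F)=\lim_{N\to\infty}\rho^{N,r_N}\big(F(\omega^N)\big)$$

*exists in $L^1$ of Wiener measure. It does not depend on the signs or on the sequences $\varepsilon_N,r_N$. Moreover:*

*(a) The law of $Y^\infty$ is equivalent to Wiener measure, with density $\rho^\infty(1)$. The laws of the vortex observations converge to it in total variation.*

*(b) The ratio $\pi^\infty(F)=\rho^\infty(F)/\rho^\infty(1)$, evaluated at $Y^\infty$, equals $E[F(\omega)\mid Y^\infty]$.*

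*(c) When the vortex filter is run on the Navier-Stokes data,*

$$E\Big|\pi^{N,r_N}\big(F(\omega^N)\big)(Y^\infty)-E[F(\omega)\mid Y^\infty]\Big|\longrightarrow0 .$$

*Proof.* Fix $r>0$. By (1.4), the map

$$w\longmapsto F(w)\,\mathcal E\big(\beta(K_r*w_\cdot)(0)\big)$$

is bounded and continuous from $C([0,T];H^{-4})$ to $L^1$ of Wiener measure. Proposition 2.4 and Skorokhod's representation show that $\rho^{N,r}(F(\omega^N))\to\rho^{\infty,r}(F)$ in $L^1$. Here $\rho^{\infty,r}$ is the unnormalized filter of $\omega$ for the observation $\beta J^r+B$.

Letting $N\to\infty$ in (3.4) shows that $\rho^{\infty,r}(F)$ is Cauchy as $r\to0$. Its limit $\rho^\infty(F)$ satisfies

$$\|\rho^{\infty,r}(F)-\rho^\infty(F)\|_1\le C\|F\|_\infty r^\gamma.$$

A second use of (3.4), with $a=r_N$ and $b=r$, gives

$$\limsup_{N\to\infty}\|\rho^{N,r_N}(F(\omega^N))-\rho^\infty(F)\|_1\le C\|F\|_\infty r^\gamma .$$

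Since $r$ is arbitrary, the convergence follows.

For bounded continuous $\Psi$ on $C([0,T];\mathbb R^2)$ we have $\tilde E[\rho^{\infty,r}(F)\Psi(Y)]=E[F(\omega)\Psi(\beta J^r+B)]$. By Proposition 2.5 this passes to the limit:

$$\tilde E[\rho^\infty(F)\Psi(Y)]=E[F(\omega)\Psi(Y^\infty)].$$

So $\rho^\infty(1)$ is the density of $Y^\infty$, and (b) holds. The convergence in total variation is the case $F=1$, and (c) follows from (1.3).

The law of $Y^\infty$ is a mixture of translates of Wiener measure. It is therefore quasi-invariant under Cameron-Martin shifts, and the set $\{\rho^\infty(1)=0\}$ is invariant under them up to null sets. Such a set has Wiener measure $0$ or $1$ [5, Section 2.5]. The value $1$ is excluded by $\tilde E\rho^\infty(1)=1$. This proves the equivalence in (a). □

*Remark 3.5.* By Proposition 2.5 and the Cameron-Martin theorem, the law of $Y^\infty$ given $\omega$ is almost surely singular with respect to Wiener measure. So $\rho^\infty$ has no representation of the form (1.2), and the hypothesis of [4] fails. In the language of A. Shamov [15], $\beta J$ is a randomized shift. The two-copy identity (3.5) is the usual second moment computation of that theory. What is added here is Lemma 3.1, which makes the computation uniform in $N$ for every gain.

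*Remark 3.6.* The usual mean field scaling is $\lambda_N=N^{-1/2}$, so that $\lambda=0$. Then $\omega=z$ and $(\omega,Y^\infty)$ is Gaussian. In this case Theorem 3.4 says that the vortex filter converges to the Kalman filter for the equation linearized at rest.

## 4. Particle Filter Method

We use the branching filter of [3, Chapter 9] and [18]. One particle is a whole configuration of $N$ vortices. Fix an integer $m\ge1$, and put $\delta=T/m$ and $t_i=i\delta$. The case $m=1$ is the Monte Carlo method without branching.

The algorithm starts from $n$ independent samples of $\mu$. On $[t_i,t_{i+1}]$ the particles $X^1,\dots,X^n$ move independently according to (2.4), and receive the weights

$$w_j=\exp\Big(\beta\int_{t_i}^{t_{i+1}}h_r(X^j_t)\cdot dY_t-\frac{\beta^2}2\int_{t_i}^{t_{i+1}}|h_r(X^j_t)|^2dt\Big),\qquad\bar w_j=\frac{w_j}{\sum_lw_l}.$$

If $t_{i+1}<T$, particle $j$ is then replaced by $o_j$ copies. The $o_j$ are drawn from the weights using fresh randomness, in such a way that, conditionally,

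$$\sum_jo_j=n,\qquad Eo_j=n\bar w_j,\qquad\operatorname{Var}o_j\le n\bar w_j,\qquad\operatorname{Cov}(o_j,o_l)\le0\quad(j\ne l).$$

The minimal variance rule of [3, Proposition 9.3] has these properties, and so does multinomial resampling. The rows of the covariance matrix sum to zero, so for real $q_j$,

$$\operatorname{Var}\sum_jo_jq_j=\sum_{j<l}|\operatorname{Cov}(o_j,o_l)|\,(q_j-q_l)^2\le2n\sum_j\bar w_jq_j^2. \tag{4.1}$$

Put $\psi_0=1$ and $\psi_{i+1}=\psi_i\,n^{-1}\sum_jw_j$. The particle measures at the two ends of the interval are

$$\rho^n_{t_i}=\frac{\psi_i}n\sum_j\delta_{X^j_{t_i}},\qquad\rho^n_{t_{i+1}-}=\frac{\psi_i}n\sum_jw_j\,\delta_{X^j_{t_{i+1}}}.$$

The output is $\rho^n=\rho^n_{T-}$, together with $\pi^n=\rho^n/\rho^n(1)$. From now on $\|\cdot\|_1$ also averages over the randomness of the algorithm.

Under $\tilde P$ each weight has mean one, given the past at $t_i$ and the particle paths on $[t_i,t_{i+1}]$. Hence $(\psi_i)$ is a martingale. Since the branching is unbiased and $\mu$ is invariant, induction on $i$ gives

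$$\tilde E\rho^n_{t_i}(\Theta)=\tilde E\rho^n_{t_{i+1}-}(\Theta)=\int\Theta\,d\mu \tag{4.2}$$

for deterministic $\Theta\ge0$.

As in [3] and [18], we use the dual solution

$$v_i^\phi(x)=\tilde E\big[\phi(X_T)Z^r_T/Z^r_{t_i}\mid X_{t_i}=x,\ Y\big],\qquad v_i=v_i^1.$$

It depends on $Y$ only through the increments after $t_i$. For $0\le i<m$ put

$$R_i=v_i(X_{t_i}),\qquad R_i'=\frac{Z^r_{t_{i+1}}}{Z^r_{t_i}}\,v_{i+1}(X_{t_{i+1}}).$$

Then $R_i$ is the density $dP/d\tilde P$ on the $\sigma$-algebra generated by $X_{t_i}$ and those increments. The same is true of $R_i'$, with the path of $X$ on $[t_i,t_{i+1}]$ in place of $X_{t_i}$.

The next lemma is a sequential form of the truncation argument of S. Chatterjee and P. Diaconis [6].

**Lemma 4.1.** *Let $\ell>0$.*

*(a) For $r>0$ and $|\phi|\le1$,*

$$\|\rho^n(\phi)-\rho^{N,r}(\phi(X_T))\|_1\le2m\sqrt{\frac{2\ell}n}+2\sum_{i<m}\big(P(R_i>\ell)+P(R'_i>\ell)\big).$$

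*(b) For $r\ge0$,*

$$\tilde E\min\big(1,\rho^n(1)\big)\le P(Z^r_\delta\le\ell)+\frac n\ell .$$

*Proof.* (a) The error equals

$$(\rho^n_0-\mu)(v_0^\phi)+\sum_{i=0}^{m-1}\Big(\rho^n_{t_{i+1}-}(v^\phi_{i+1})-\rho^n_{t_i}(v_i^\phi)\Big)+\sum_{i=1}^{m-1}(\rho^n_{t_i}-\rho^n_{t_i-})(v_i^\phi).$$

Let $\mathcal F_i$ be generated by $Y$ and the algorithm up to time $t_i$, including the branching at $t_i$. The $i$-th term of the first sum is

$$\frac{\psi_i}n\sum_j\big(\eta_j-\tilde E[\eta_j\mid\mathcal F_i,Y]\big),\qquad\eta_j=w_j\,v^\phi_{i+1}(X^j_{t_{i+1}}).$$

Here $|\eta_j|\le\bar\eta_j:=w_jv_{i+1}(X^j_{t_{i+1}})$, and $\tilde E[\bar\eta_j\mid\mathcal F_i]=1$. Split $\eta_j$ according to whether $\bar\eta_j\le\ell$.

The bounded parts are independent given $(\mathcal F_i,Y)$. So their centered sum has second moment at most $n\ell$ given $\mathcal F_i$. As $\tilde E\psi_i=1$, they contribute at most $\sqrt{\ell/n}$.

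The other parts contribute at most $2\tilde E\rho^n_{t_i}(\Theta)$, where $\Theta(x)=\tilde E[R_i'1_{\{R_i'>\ell\}}\mid X_{t_i}=x]$. By (4.2) this equals $2P(R_i'>\ell)$.

The $i$-th term of the second sum is $\psi_in^{-1}\sum_j(o_j-n\bar w_j)v_i^\phi(X^j_{t_i-})$. Split it according to whether $v_i(X^j_{t_i-})\le\ell$. For the bounded parts, apply (4.1) and then average over the future of $Y$, using $\tilde Ev_i(x)=1$. They contribute at most $\sqrt{2\ell/n}$. By (4.2) the rest contributes at most $2P(R_i>\ell)$. The initial term is treated in the same way, with independence in place of (4.1).

(b) Since $\rho^n(1)=\psi_m$, Jensen's inequality gives $\tilde E\min(1,\rho^n(1))\le\tilde E\min(1,\psi_1)$. Some weight of the first interval exceeds $\ell$ with $\tilde P$-probability at most $n/\ell$. Otherwise $\psi_1=n^{-1}\sum_jw_j1_{\{w_j\le\ell\}}$, and this sum has mean $P(Z^r_\delta\le\ell)$. □

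## 5. Convergence Result for the Particle Filter

Put

$$\kappa=\frac{\beta^2\delta}{4\pi},\qquad L=\log\frac1r,\qquad A_r=\int_0^\delta|h_r(X_t)|^2dt.$$

We first find the size of one weight. We then show that the dual solution is negligible on that scale.

**Lemma 5.1.** *For $0<r\le1/8$,*

$$E\Big|A_r-\frac{\delta L}{2\pi}\Big|^2\le C\Big(1+\frac{L^3}N\Big). \tag{5.1}$$

*For $0\le a\le r$ we also have $E[((A_r-A_a)^+)^2]\le C$.*

*Proof.* Write

$$|h_r|^2=\frac1N\sum_j|K_r(x_j)|^2+U_N(H),\qquad H(x,y)=K_r(x)\cdot K_r(y).$$

By (2.3), $\|U_N(H)\|_{-1}^2\le C\sum_{k,k'\neq0}|k|^{-3}|k'|^{-3}\le C$. So by (2.8) the time integral of $U_N(H)$ is bounded in $L^2$, uniformly in $r$ and $N$. This extends to $r=0$ by Lemma 2.1 and Fatou's lemma.

By (2.2), the function $f=|K_r|^2$ has $\int f=L/(2\pi)+O(1)$ and $\|f\|_{L^2}^2\le Cr^{-2}$. Hence

$$\Big\|f-\int f\Big\|_{-1}^2\le CL^2\sum_{0<|k|\le1/r}|k|^{-2}+Cr^2\|f\|_{L^2}^2\le CL^3.$$

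Another application of (2.8) proves (5.1).

The regular part of $K$ is $O(|x|)$ and $\chi$ is nondecreasing. So (2.1) gives $|K_a|^2\ge|K_r|^2-C$, which proves the last claim. □

Under $P$, and conditionally on $X$, the variable $\log Z^r_\delta$ is Gaussian with mean $\beta^2A_r/2$ and variance $\beta^2A_r$. Consequently

$$\frac{\log Z^r_\delta}{A_r}\to\frac{\beta^2}2\quad\text{in probability, whenever }A_r\to\infty\text{ in probability.} \tag{5.2}$$

**Lemma 5.2.** *Assume (2.6) and $N^{-1/2}\le r=r_N\to0$. Then $E(\log R_i)^+=o(L)$ for every $i<m$.*

*Proof.* Write $h=h_r$ and $\hat h_t=E[h(X_t)\mid X_0,\ Y_s,s\le t]$. Stationarity and the innovation form of the likelihood ratio [12, Chapter 7] give

$$E\log R_i=\frac{\beta^2}2\int_0^{T-t_i}E|\hat h_t|^2dt.$$

Also $E(\log R_i)^-=\tilde E[R_i(\log R_i)^-]\le1$.

Put $\tau=L^{-2}$. For $t<\tau$ we have $E|\hat h_t|^2\le CL$. For $t\ge\tau$, condition additionally on $(X_s)_{s\le t-\tau}$. Jensen's inequality, the Markov property and stationarity then give $E|\hat h_t|^2\le E|\hat h_\tau|^2$. So it suffices to prove $E|\hat h_\tau|^2=o(L)$.

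Apply Itô's formula, as in (2.9), to the components of $\omega^N_t(S_{\tau-t}K_r)$. With (2.10) and (2.3) it gives

$$\big\|E[h(X_\tau)\mid X_0]\big\|_{L^2}\le\|S_\tau K_r\|_{L^2}+C\int_0^\tau\|S_sK_r\|_{H^{3/2}}\,ds\le C\sqrt{\log L}, \tag{5.3}$$

because $\|S_\tau K_r\|^2_{L^2}\le C\log(1/\tau)$ and $\|S_sK_r\|_{H^{3/2}}\le Cs^{-3/4}$.

Let $e$ be a unit vector in the direction of $\hat h_\tau$. It is a function of $X_0$ and $(Y_s)_{s\le\tau}$, and

$$E|\hat h_\tau|=E[e\cdot h(X_\tau)]=\tilde E[e\cdot h(X_\tau)]+\tilde E[(Z^r_\tau-1)\,e\cdot h(X_\tau)].$$

Under $\tilde P$ the process $Y$ is independent of $X$, so the first term is bounded by (5.3). By (1.4), applied conditionally on $X$, the second term is at most

$$\beta E\Big[|h(X_\tau)|\Big(\int_0^\tau|h(X_t)|^2dt\Big)^{1/2}\Big]\le C\sqrt\tau\,L=C.$$

Thus $E|\hat h_\tau|\le C\sqrt{\log L}$. Since $Nr^2\ge1$, we also have

$$E|\hat h_\tau|^4\le\int|h|^4d\mu\le3\|K_r\|_{L^2}^4+\frac1N\|K_r\|^4_{L^4}\le CL^2.$$

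Interpolation gives $E|\hat h_\tau|^2\le C(\log L)^{1/3}L^{2/3}=o(L)$. □

**Theorem 5.3.** *Assume (2.6), let $r=r_N\to0$, and let $n=n_N$.*

*(a) Suppose that $r\ge N^{-1/2}$, and that $n\ge r^{-\kappa'}$ for some fixed $\kappa'>\kappa$. Then*

$$\sup_{|\phi|\le1}\|\rho^n(\phi)-\rho^{N,r}(\phi(X_T))\|_1\to0. \tag{5.4}$$

*Let $\phi$ be bounded and continuous on $H^{-4}$, and evaluate it at the vorticity of each particle. Then $\|\rho^n(\phi)-\rho^\infty(\phi(\omega_T))\|_1\to0$. When the algorithm is run on the Navier-Stokes data (3.8),*

$$E\big|\pi^n(\phi)-E[\phi(\omega_T)\mid Y^\infty]\big|\to0.$$

*(b) Suppose that $\log n=o(N)$, and that $n\le r^{-\kappa'}$ for some fixed $\kappa'\in(0,\kappa)$. The second condition is void if $r=0$. Then $\rho^n(1)\to0$ in $\tilde P$-probability, although $\rho^{N,r}(1)$ converges to $\rho^\infty(1)>0$.*

*Proof.* (a) Here $L\le\frac12\log N$. By (5.1), (5.2) and stationarity, $L^{-1}\log(Z^r_{t_{i+1}}/Z^r_{t_i})\to\kappa$ in $P$-probability.

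Take $\ell=r^{-(\kappa+\kappa')/2}$, so that $\ell/n\to0$. By Lemma 5.2 and the identity $v_m=1$, both $P(R_i>\ell)$ and $P(R'_i>\ell)$ tend to zero. Lemma 4.1(a) now gives (5.4). The other claims follow from Theorem 3.4 and (1.3).

(b) Put

$$L'=\min\Big(\log\frac1r,\ \max\Big(\sqrt N,\frac{\log n}{\kappa'}\Big)\Big),\qquad r'=e^{-L'}\ge r.$$

Then $L'\to\infty$, $L'=o(N)$ and $\log n\le\kappa'L'$. By Lemma 5.1, $A_{r'}/L'\to\delta/(2\pi)$ and $(A_{r'}-A_r)^+/L'\to0$ in probability.

Take $\ell=\exp((\kappa+\kappa')L'/2)$. Then (5.2) gives $P(Z_\delta^r\le\ell)\to0$, and $n/\ell\to0$. Lemma 4.1(b) and Theorem 3.4 finish the proof. □

By part (b), an exact point sensor in the weights defeats the unnormalized particle filter for every subexponential sample size. This difficulty can be removed by using a small positive radius in the weights, even when the data come from an exact point sensor.

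**Corollary 5.4.** *Assume (2.6), and let $n\to\infty$ and $N\to\infty$ with no relation between them. Compute the weights with $r=\max(N^{-1/2},n^{-1/(2\kappa)})$. Then the conclusions of Theorem 5.3(a) hold, and*

$$\sup_{|\phi|\le1}\|\rho^n(\phi)-\rho^{N,0}(\phi(X_T))\|_1\to0.$$

*Proof.* We have $N^{-1/2}\le r\to0$ and $n\ge r^{-2\kappa}$. Combine Theorem 5.3(a) with Theorem 3.3. □

*Remark 5.5.* The exponent $\kappa$ depends on the branching step and not on $T$, $\nu$ or $\lambda$. Using $m$ branching intervals therefore divides the exponent of the Monte Carlo method by exactly $m$. Part (b) of Theorem 5.3 concerns the unnormalized filter, which is the object of the convergence theorem in [18]. We prove no lower bound for $\pi^n$, and we do not treat the case $\kappa'=\kappa$.
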